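# A Short Proof of Optimality for Reduction by a Cone of Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyphert, Feldman, Kincaid, and Reps gave a procedure that bounds a polynomial from above using a *cone of polynomials*, the sum of an ideal and a polyhedral cone. Their main theorem says that a returned bound has the least leading monomial among all bounds the cone certifies. We give a short proof for every such cone, monomial order, and ordered field. The proof treats local projection as a substitution and never compares it with full projection. It imports only Farkas' lemma and the basic properties of Gröbner remainders.

We also show that the published pseudocode can halt without returning a bound, even on satisfiable input. In that case, a convex combination of its conjectures is an optimal bound. Adding this fallback, and a slack variable for unsatisfiable input, gives a procedure that always returns an optimal bound.

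## 1 Introduction

This paper concerns the following instance of the *optimal symbolic-bound synthesis* problem of Cyphert et al. [2]:

> **Given** a polynomial $t$, a cone of polynomials $C$, and a monomial order $\ll$, **find** a polynomial $t^*$ such that
>
> 1. (Bound) $t^*-t\in C$;
> 2. (Optimality) $\mathrm{LM}(t^*)\ll\mathrm{LM}(b)$ whenever $b-t\in C$.

Here $\mathrm{LM}$ denotes the leading monomial, and $\ll$ allows equality. A solution exists because monomial orders are well-orders. The main theorem of [2], its Theorem 4.13, says that the output of one particular lazy procedure is a solution. The procedure reduces by the ideal and regards what remains as a polyhedron. It then samples points of the polyhedron and conjectures bounds from *local projections* at those points.

The original proof goes through full projection. It derives a quantifier-elimination formula and shows that iterated local projections cover the full projection. It then characterizes optimal bounds as constraints of a full projection, and argues that sampling must reach one of them.

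We replace these steps by two observations. First, substituting for a dimension preserves every certificate of a bound that avoids the dimension. Hence no conjecture has a larger leading monomial than any true bound. Second, when sampling ends, the maximum of the conjectures bounds the objective. By Farkas' lemma, so does a convex combination of them.

The second observation also closes a gap. The proof in [2] asserts that, when sampling ends, some individual conjecture is true. This can fail (§2), and the pseudocode then returns nothing. We prove the theorem for every term that the unmodified procedure returns, and prove that a slightly extended procedure always returns a term.

*Contributions.*

1. A short proof of the optimality theorems of [2] for satisfiable polyhedra (§4.2) and arbitrary cones of polynomials (§4.3).
2. A run of the published pseudocode that ends with only false conjectures (§2).
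3. A completion of the procedure that returns an optimal bound on every run (§4.3).

Earlier work is reviewed in §5. The proofs are in Appendix A.

## 2 Overview

Order three variables by $w\gg y\gg x$. Suppose that we want to bound $t=w$ under the assumptions

$$0\le y\le 1,\qquad y\ge w+x-1,\qquad y\ge w+2x,\qquad y\ge w+3x-1.$$

The bound $w\le 1-2x$ has the certificate

$$(1-2x)-w=(1-y)+(y-w-2x).$$

No constant is a bound, because $(w,y,x)=(s,0,-s)$ is feasible for every $s\ge0$. Thus $1-2x$ is optimal.

The procedure introduces a name $T=w$ for the objective and samples a point, say $(w,y,x)=(-1,0,0)$. It removes $w$ by substituting $T$. At the sampled point, the four lower bounds on $y$ have values $0,-2,-1,-2$. The procedure removes $y$ by substituting the greatest of these bounds, namely $0$. Apart from trivial constraints, this leaves

$$T\le 1-x,\qquad T\le -2x,\qquad T\le 1-3x.$$

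Now $x$ has no lower bound, so removing it would delete all three constraints. The procedure therefore conjectures

$$U=\{1-x,\ -2x,\ 1-3x\}.$$

The certificate explains why the procedure got as far as bounds in $x$ alone. After the two substitutions, it writes $(1-2x)-T$ as a sum of the new constraints. One of those constraints must have a negative coefficient on $T$.

The procedure next asks for a feasible point where $w$ exceeds every member of $U$. There is none, since

$$w\le 1-2x=\tfrac12(1-x)+\tfrac12(1-3x).$$

So sampling ends. However, all three conjectures are false. The feasible point $(3,1,-1)$ refutes the first two, and the feasible point $(-1,1,1)$ refutes the third. The last step of [2, Alg. 2] keeps only true conjectures, so it has nothing to return. (This concerns the pseudocode; we make no claim about the implementation.)

The average of the first and third conjectures is nevertheless an optimal bound. We will see that, for satisfiable assumptions, some weighted average always is.

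## 3 Background

Fix an ordered field $\mathbb K$. We treat field operations and linear-feasibility queries as primitive steps. They are effective when $\mathbb K=\mathbb Q$.

### 3.1 Polynomials and Ideals

Fix a monomial order $\ll$ on a polynomial ring over $\mathbb K$ in finitely many variables. We write $\mathrm{LM}(f)$ for the greatest monomial of $f$. We set $\mathrm{LM}(0)=1$, so that all constants rank equally.

**Fact 3.1** ([1, Ch. 2, §§3 and 6]). *Let $B$ be a Gröbner basis of an ideal $I$, and let $\mathbf{red}_B(f)$ be the remainder of $f$ on division by $B$. The map $\mathbf{red}_B$ is $\mathbb K$-linear, vanishes on $I$, and sends $1$ to $0$ or $1$. For every $f$,*

$$f-\mathbf{red}_B(f)\in I\qquad\text{and}\qquad \mathrm{LM}(\mathbf{red}_B(f))\ll\mathrm{LM}(f).$$

### 3.2 Polyhedral Cones

A *linear term* is a polynomial of degree at most one in variables called *dimensions*. When the dimensions are ordered, $\mathrm{LM}(f)$ is the greatest dimension in $f$, or $1$ if $f$ is constant. We rank $1$ below every dimension.

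We represent a *polyhedron* by a finite set $P$ of linear terms, reading each $f\in P$ as the constraint $f\ge0$. An equation is a pair of opposite constraints. Strict constraints do not arise in the main theorem, and are treated in §A.4. A *model* $m\models P$ is an assignment satisfying all the constraints.

For a finite set $P$ of polynomials, $[P]$ denotes the set of non-negative linear combinations of $P\cup\{1\}$.

**Fact 3.2** (Farkas' lemma [8, Cor. 7.1h]). *For a satisfiable polyhedron $P$ and a linear term $f$, we have $P\models f\ge0$ exactly when $f\in[P]$.*

This is a form of linear-programming duality, which holds over every ordered field [3, Thm. 1.3].

## 4 Reduction

We restate each layer of the procedure of [2] together with the property that we prove about it.

### 4.1 Local Projection

A constraint in which the dimension $x$ occurs can be solved as $x\ge e$ or $x\le e$, with $e$ free of $x$. We then call $e$ a *lower bound* or an *upper bound* on $x$ *in* $P$. These notions refer to the listed constraints only.

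**Definition 4.1.** Let $m\models P$. The *local projection* $\mathrm{LProj}(m,P,x)$ is obtained as follows.

- If $x$ has a lower bound in $P$, choose one, $e$, whose value at $m$ is greatest. Substitute $e$ for $x$ in every constraint.
- Otherwise, delete the constraints in which $x$ occurs.

Ties may be broken arbitrarily.

Up to positive scaling of constraints, this includes the operation of [2, §4.1]. The separate rule given there for an equation $x=e$ is one way of breaking ties, because such an $e$ is a lower bound of greatest value at $m$.

Local projection removes $x$ and introduces no new dimension. For fixed $P$ and $x$, it has finitely many possible results. We need two more properties.

**Lemma 4.2.** *Let $m\models P$ and $P'=\mathrm{LProj}(m,P,x)$. Then:*

1. *$m\models P'$.*
2. *Every $x$-free member of $[P]$ belongs to $[P']$.*

### 4.2 Polyhedral Reduction

Let $P$ be a polyhedron and $t$ a linear term. List their dimensions in decreasing order as $d_1,\dots,d_k$. A *true bound* is a linear term $b$ in these dimensions such that $P\models t\le b$. For satisfiable $P$, Fact 3.2 says that the true bounds form the set $t+[P]$.

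Take a fresh dimension $T$ and put

$$P_0=P\cup\{t-T,\ T-t\}.$$

> **Algorithm 1: Conjecture$(m)$,** for $m\models P_0$
>
> 1. For $i=1,\dots,k$, compute $P_i=\mathrm{LProj}(m,P_{i-1},d_i)$. Stop early if $T$ has no upper bound in $P_i$.
> 2. Among $P_0$ and the polyhedra computed, let $P_j$ be the last in which $T$ has an upper bound.
> 3. Return the upper bounds on $T$ in $P_j$.

The index $j$ exists because $t$ is an upper bound on $T$ in $P_0$.

> **Algorithm 2: Polyhedral reduction**
>
> 1. Set $U=\emptyset$.
> 2. While some $m\models P_0$ satisfies $T>u$ for all $u\in U$, add Conjecture$(m)$ to $U$.
> 3. If $U$ contains true bounds, return them.
> 4. Otherwise, return a convex combination $t^*$ of $U$ such that $t^*-t\in[P]$.

Lines 1–3 are the algorithm of [2]. Line 4 is our addition. It is a single linear-feasibility query, whose unknowns are the convex weights and the multipliers of $P\cup\{1\}$.

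**Theorem 4.3** (cf. [2, Thm. 4.5]). *Let $P$ be satisfiable. However models are chosen and ties are broken:*

1. *The loop of Algorithm 2 terminates.*
2. *$\mathrm{LM}(u)\ll\mathrm{LM}(b)$ for every $u\in U$ and every true bound $b$.*
3. *When the loop ends, some convex combination of $U$ is a true bound.*

*Consequently, Algorithm 2 returns at least one term. Every term returned, at line 3 or line 4, is a true bound with least leading monomial.*

### 4.3 Cone of Polynomials

A *cone of polynomials* is a set $C=I+[\{q_1,\dots,q_r\}]$, where $I$ is an ideal and the $q_i$ are polynomials.

**Definition 4.4.** The *original reduction* of $t$ by $C$, written $\mathbf{cred}_C(t)$ in [2], has three steps.

1. Compute a Gröbner basis $B$ of $I$. Put $t'=\mathbf{red}_B(t)$ and $P=\{\mathbf{red}_B(q_1),\dots,\mathbf{red}_B(q_r)\}$.
2. Regard the non-constant monomials of $t'$ and $P$ as independent dimensions, ordered by $\ll$.
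3. Run lines 1–3 of Algorithm 2 on $P$ and $t'$.

The *completed reduction* also uses line 4. In addition, if $P$ is unsatisfiable, it runs Algorithm 2 on $P^z=\{f+z: f\in P\}$ instead, and sets $z=0$ in the result. Here $z$ is a fresh dimension ranked below all the other dimensions.

**Theorem 4.5** (cf. [2, Thm. 4.13]). *For any polynomial $t$, cone of polynomials $C$, and monomial order $\ll$, every run of either reduction terminates. Every term $t^*$ returned by either reduction satisfies:*

1. *$t^*-t\in C$.*
2. *$\mathrm{LM}(t^*)\ll\mathrm{LM}(b)$ for every polynomial $b$ with $b-t\in C$.*

*Moreover, the completed reduction always returns a term.*

## 5 Related Work

*Symbolic bounds.* The problem, the original reduction, and the optimality statements are due to Cyphert et al. [2]. Theirs is the only earlier proof for this procedure that we know. It uses the same two background facts as ours. Our proof dispenses with its quantifier-elimination analysis, its covering theorem, and its characterization of optimal bounds by full projection. The termination argument is the usual one for model-guided enumeration, and a version of it appears in [2]. That paper also solves the problem by linear programming. The linear-programming method was slower in its experiments, and its correctness says nothing about the lazy procedure.

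*Algebraic cones.* Kincaid, Koh, and Zhu [4] study sums of ideals and polyhedral cones. They reduce membership in such a sum to polyhedral membership by taking Gröbner remainders [4, Lems. 2 and 3], and they compute full projections. Our passage from Theorem 4.3 to Theorem 4.5 follows their use of the linear remainder map.

*Model-based projection.* Elimination by substituting bounds is the technique of Loos and Weispfenning [6]. Komuravelli, Gurfinkel, and Chaki [5] use a model to select the substitution. The restricted projections of Nalbach et al. [7] are closely related. Lemma 4.2(2) is the certificate form of the familiar fact that these operations under-approximate projection.

*Duality.* Passing from a maximum of linear terms to a convex combination is a standard minimax consequence of Farkas' lemma. Our contribution is to apply it to the exit condition of the loop, which removes the need to show that any particular constraint is ever conjectured.

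## A Proofs for Section 4 (Reduction)

### A.1 Proof of Lemma 4.2

Suppose that $e$ is substituted for $x$. Lowering the value of $x$ in $m$ to the value of $e$ preserves all upper bounds. It also preserves all lower bounds, by the choice of $e$. This gives (1). Substitution is a linear map that sends $P\cup\{1\}$ onto $P'\cup\{1\}$ and fixes $x$-free terms. This gives (2).

Suppose instead that constraints are deleted. Then (1) is immediate. No member of $P$ has a positive coefficient on $x$, so an $x$-free non-negative combination gives weight zero to every deleted constraint. This gives (2). ∎

### A.2 Proof of Theorem 4.3

(1) Algorithm 1 makes at most $k$ local projections, each with finitely many possible results. So only finitely many terms can ever be conjectured. Each iteration of the loop conjectures at least one term $u$. By Lemma 4.2(1), the sampled model $m$ satisfies $P_j$, and hence $T\le u$. But $m$ satisfies $T>u'$ for every earlier conjecture $u'$. Thus $u$ is new, and the loop terminates.

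(2) Let $b$ be a true bound. Take the largest $i\in\{0,\dots,k\}$ such that $b$ is free of $d_1,\dots,d_i$. By Fact 3.2,

$$b-T=(b-t)+(t-T)\in[P_0].$$

In any call of Algorithm 1, Lemma 4.2(2) places $b-T$ successively in $[P_1],\dots,[P_i]$. Since $b-T$ has a negative coefficient on $T$, so does some constraint in each of $P_0,\dots,P_i$. Each of these polyhedra therefore has an upper bound on $T$, and $j\ge i$. It follows that every conjecture $u$ is free of $d_1,\dots,d_i$. That is, $\mathrm{LM}(u)\ll\mathrm{LM}(b)$.

(3) When the loop ends, every model of $P$ satisfies $t\le u$ for some $u\in U$. Hence the polyhedron $P\cup\{T-u:u\in U\}$ entails $T-t\ge0$. It is satisfiable: take a model of $P$ and make $T$ large. Fact 3.2 gives

$$T-t=p+\sum_{u\in U}\mu_u(T-u)\qquad\text{with } p\in[P] \text{ and all } \mu_u\ge0.$$

Comparing coefficients of $T$ shows that $\sum_u\mu_u=1$. Cancelling $T$ then gives $\sum_u\mu_uu-t=p\in[P]$, as required.

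By (1) and (3), the algorithm returns a term. Any returned term is a true bound and a convex combination of members of $U$. Such a combination introduces no new dimension, so by (2) its leading monomial is least. ∎

### A.3 Proof of Theorem 4.5

We first show that every returned term has the following property:

$$t^*\text{ is a member of } t'+[P] \text{ with least leading monomial.}\tag{$*$}$$

If $P$ is satisfiable, Theorem 4.3 gives $(*)$, termination, and an output for the completed reduction.

If $P$ is unsatisfiable, the original reduction stops at once and returns nothing. The completed reduction uses $P^z$, which is satisfied by making $z$ large. By Theorem 4.3, it finds a member of $t'+[P^z]$ with least leading monomial. Setting $z=0$ maps $t'+[P^z]$ onto $t'+[P]$. This changes a leading monomial only by turning the least dimension $z$ into $1$, so it preserves $\ll$ between leading monomials. Thus $(*)$ holds again.

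By Fact 3.1, we have $I+[P]\subseteq C$ and $\mathbf{red}_B(C)\subseteq[P]$. The first inclusion gives

$$t^*-t=(t'-t)+(t^*-t')\in I+[P]\subseteq C.$$

If $b-t\in C$, the second inclusion and linearity give $\mathbf{red}_B(b)\in t'+[P]$. By $(*)$ and Fact 3.1,

$$\mathrm{LM}(t^*)\ll\mathrm{LM}(\mathbf{red}_B(b))\ll\mathrm{LM}(b).\qquad∎$$

### A.4 Strict Constraints

Theorem 4.5 does not need this subsection. We include it because [2] permits strict constraints in polyhedra, and Theorem 4.3 holds for them too. Define $[P]$ from the left-hand sides of the constraints, ignoring strictness.

Fact 3.2 remains true. Suppose that $m\models P$, and that $m'$ satisfies the non-strict version of $P$ with $f(m')<0$. For small $\varepsilon>0$, the point $(1-\varepsilon)m'+\varepsilon m$ satisfies $P$ and makes $f$ negative. So a satisfiable $P$ and its non-strict version entail the same non-strict inequalities.

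The local projection of [2] produces the same left-hand sides as Definition 4.1, up to positive scaling, and still has finitely many possible results. Thus Lemma 4.2(2) is unaffected.

For Lemma 4.2(1), deleting constraints or substituting from an equation clearly preserves the model. In the remaining case, constraints arising from lower bounds are made non-strict, so $m$ satisfies them as before. A constraint arising from an upper bound is strict only if that upper bound or the chosen lower bound was strict. In either event, $m$ satisfies it strictly.

The proof in §A.2 now applies unchanged.
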